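# Inverse Minimum Cut Problem with an Unknown Cut: Universal Families of Size Independent of the Number of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse minimum cut problem asks for a modification of a network under which a given cut becomes minimum. In this paper the cut is not given. Consider a directed network with integer capacities and maximum flow value $\lambda$, and let $k=\lambda+r$. We construct deterministically $k^{O(r)}$ sets of additional arcs such that every inclusion-minimal $s-t$ cut of capacity at most $k$ keeps its capacity and becomes minimum when one of these sets is added. The number of sets does not depend on the number $n$ of nodes or the number $m$ of arcs, and the running time is $k^{O(r)}nm$. The known deterministic flow-augmentation theorem uses $2^{O(k^4\log k)}(\log n)^{O(k^3)}$ sets. Our bound is optimal up to the constant in the exponent when $r\le\lambda^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Lower bounds on arcs are allowed if capacities and minimality are measured in the residual network of a given feasible flow.

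**Keywords:** minimum cut; maximum flow; inverse optimization; flow-augmentation

## 1. Introduction

In the inverse minimum cut problem, the bounds of a network are changed so that a prescribed cut becomes minimum. The problem with upper bounds was studied in [1–3]. Deaconu and Ciupala [4] allowed both lower and upper bounds to change. They proved that the least change in the $l_1$ norm equals the *excess* of the cut, which is its capacity minus the maximum flow value. Thus, the cuts of excess at most $r$ are exactly those that can become minimum after a change of total size at most $r$.

This paper asks how many modified networks are needed to serve all these cuts. We modify a network by adding arcs of infinite capacity, none of which may leave the cut being served. For integer data, the solution in [4] changes at most $r$ arcs. Guessing these arcs and joining their ends to the source and the sink gives $m^{O(r)}$ networks. We show that, for inclusion-minimal cuts, the dependence on the size of the network can be removed completely.

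The closest earlier result is the directed flow-augmentation theorem of Kim, Kratsch, Pilipczuk and Wahlström [5]. Their randomized algorithm makes any fixed minimal cut of size at most $k$ minimum with probability $2^{-O(k^4\log k)}$. Their deterministic algorithm serves all such cuts with

$$2^{O(k^4\log k)}(\log n)^{O(k^3)} \tag{1}$$

networks. This theorem led to the solution of several open problems in parameterized complexity [5–7], and (1) is still the bound used in recent work [8]. Independent sampling reduces the dependence on $n$ to a factor $\log n$, but does not remove it. For undirected graphs, probability $2^{-O(k\log k)}$ was obtained in [9]. A version without a fixed sink, with an $n^{o(1)}$ loss, appears in [10].

Our main result replaces (1) by $k^{O(r)}$, where $r=k-\lambda$. In particular, $2^{O(k\log k)}$ networks always suffice, however large the digraph is. It also extends the theorem of Picard and Queyranne [11] that the minimum cuts are the closed sets of one digraph: the minimal cuts of excess at most $r$ are among the closed sets of $k^{O(r)}$ digraphs, all of whose closed cuts have excess at most $r$. Structures for excess one, and their use for two arc failures, were studied in [12].

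From [5] we take two ideas: following the last node of a flow path reachable in the residual graph, and selecting parts of a path by coloring. In our proof, the coloring is the only step that could depend on $n$. We bound the number of colors by a form of Marx's anti-isolation lemma (see [13]), proved by the usual branching for important separators [14]. This step uses the connectivity of the sink side of the cut. The result of [5] also covers the more general *star cuts*, which lack this property, and we show that no bound independent of $n$ exists for them.

Section 2 contains the notation and the known facts. The main theorem, the algorithm and two applications are in Section 3. Section 4 gives an example and the lower bounds, and Section 5 concludes.

## 2. Minimum Cut and Maximum Flow

Let $G=(V,A,c,l,s,t)$ be a directed network with $n$ nodes and $m\ge n-1$ arcs. The bounds satisfy $0\le l\le c$ and are integers, except that $c$ may be infinite. We assume that a feasible flow exists and that the maximum flow value $v^*$ is finite.

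A cut is identified with its source side $X$, where $s\in X$ and $t\in\overline X=V-X$. An arc, or an ordered pair of nodes, *leaves* $X$ if it goes from $X$ to $\overline X$. The capacity of the cut is

$$c[X,\overline X]=c(X,\overline X)-l(\overline X,X),$$

and its excess is $c[X,\overline X]-v^*$. We recall two results.

**Theorem 1** ([15]). *The minimum capacity of a cut is $v^*$.*

**Theorem 2** ([4]). *The least $l_1$ change of $(c,l)$ that makes a cut of finite capacity minimum equals the excess of that cut.*

Fix a feasible integer flow $f_0$, taking $f_0=0$ when $l=0$. For an integer $r\ge1$, put

$$\lambda=v^*-v(f_0),\qquad k=\lambda+r.$$

We represent the residual network of $f_0$ by a directed multigraph $D$. For each arc $a=(x,y)$ of $G$, it has $\min\{c(a)-f_0(a),k+1\}$ copies of $(x,y)$ and $\min\{f_0(a)-l(a),k+1\}$ copies of $(y,x)$.

For a set $B\subseteq V\times V$, the network $G+B$ has an additional arc with bounds $0$ and $\infty$ for each pair in $B$. The multigraph $D+B$ has $k+1$ additional copies of each pair. Loops are ignored.

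Let $d_B(X)$ be the number of arcs of $D+B$ leaving $X$, and let $d=d_\emptyset$. The capacity of $X$ in $G+B$, minus $v(f_0)$, equals $d_B(X)$ whenever one of these two numbers is at most $k$. Hence the minimum cut value of $D$ is $\lambda$. Moreover, a cut with $d_B(X)\le k$ is minimum in $G+B$ if and only if it is minimum in $D+B$.

A cut $X$ is *minimal* if:

- **(M1)** every node of $X$ is reachable from $s$ by a path of $D$ inside $X$;
- **(M2)** from the head of every arc of $D$ leaving $X$, there is a path of $D$ to $t$ inside $\overline X$.

The sets of arcs leaving minimal cuts are exactly the inclusion-minimal arc sets separating $s$ from $t$ in $D$. If $\lambda=0$, no arc leaves a minimal cut, so that cut is already minimum. We therefore assume $\lambda\ge1$.

Let $\mathcal P$ be a maximum family of arc-disjoint simple $s-t$ paths in $D+B$, and let $\mu=|\mathcal P|$. From now on, the *residual graph* is the graph obtained from $D+B$ by reversing the arcs of these paths. Each path leaves a cut once more than it enters it. Therefore, for every cut $X$,

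$$\text{the number of residual arcs leaving }X\text{ is }d_B(X)-\mu. \tag{2}$$

In particular, the minimum cuts are the cuts that no residual arc leaves [11].

## 3. The Inverse Minimum Cut Problem with an Unknown Cut

A family $\mathcal B$ of subsets of $V\times V$ is *$r$-universal* if, for every minimal cut $X$ of excess at most $r$, there is a set $B\in\mathcal B$ such that no pair of $B$ leaves $X$ and $X$ is a minimum cut of $G+B$. The inverse minimum cut problem with an unknown cut (IMCU) is to find a small $r$-universal family.

The first lemma concerns a collection of node sets, almost all of which lie on the source side of a small cut. It shows that the exceptions that reach the sink come from a short list, which does not depend on the cut.

**Lemma 1.** *Given disjoint node sets $U_0,\dots,U_p$, where $p\le n$, one can compute in time $k^{O(r)}m$ a set $E$ of at most $(3k)^{3r+2}$ indices with the following property. Let $X$ be a cut with $d(X)\le k$ that contains all but at most $2r$ of the sets. If some node of $U_j$ has a path of $D$ to $t$ inside $\overline X$, then $j\in E$.*

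**Proof.** Form $D'$ from $D$ by adding, for each $j$, a node $g_j$, an arc $(s,g_j)$, and an arc from $g_j$ to each node of $U_j$.

Let $W$ be a node set with $t\in W$ and $s\notin W$. Denote by $\nu(W)$ the minimum number of arcs of $D'$ leaving a set that contains $s$ and avoids $W$. By submodularity, there is a unique smallest set $Y(W)$ attaining this minimum. Consequently,

$$\nu(W\cup\{x\})>\nu(W)\qquad\text{for every }x\in Y(W)-\{s\}. \tag{3}$$

Run the following recursion from $W=\{t\}$. A call with $\nu(W)>\lambda+3r$ does nothing. Every other call is *active* and examines the arcs leaving $Y(W)$:

- for each such arc of the form $(s,g_j)$, it puts $j$ into $E$;
- for each such arc with tail $x\ne s$, it makes a call with $W\cup\{x\}$.

We have $\nu(\{t\})\ge\lambda$, so by (3) active calls have depth at most $3r$. Each examines at most $\lambda+3r\le3k$ arcs. Thus there are at most $(3k)^{3r+1}$ active calls, and $|E|\le(3k)^{3r+2}$. Each call needs $O(k)$ searches for an augmenting path, which gives the running time.

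Let $X$ and $j$ be as in the statement, and put $X'=X\cup\{g_i:U_i\subseteq X\}$. At most $k+2r=\lambda+3r$ arcs of $D'$ leave $X'$. There is also a path $Q$ from $g_j$ to $t$ that avoids $X'$.

Choose a deepest call with $W\cap X'=\emptyset$; the initial call has this property. The chosen call is active, because $X'$ contains $s$ and avoids $W$. If $g_j\in Y(W)$, then $Q$ leaves $Y(W)$ by an arc whose tail $x$ is outside $X'$. The call with $W\cup\{x\}$ would contradict our choice. Hence $g_j\notin Y(W)$, and $j$ is put into $E$. □

For the next three lemmas, fix $B$ and a maximum path family $\mathcal P$ in $D+B$ with $\mu\le k$. Call a cut $X$ *admissible* if it is minimal, $d(X)\le k$, and no pair of $B$ leaves it. Since $\mu\ge\lambda$, relation (2) gives:

$$\text{at most }r\text{ residual arcs leave an admissible cut.} \tag{4}$$

A *list* is a sequence of distinct nodes. For a list $L$, let $L_X$ be its longest prefix contained in $X$. The algorithm will know $L$, but not $L_X$.

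Fix a list $L$ and a path $P\in\mathcal P$. For a node $u$, let $\varphi(u)$ be the last node of $P$ reachable from $u$ in the residual graph, if there is one. A node $u$ of $L$ is a *record* if $\varphi(u)$ exists and is strictly later on $P$ than every existing $\varphi(u')$ with $u'$ before $u$ in $L$. We only consider pairs $(L,P)$ that have a record.

Denote the records, in order, by $u_1,\dots,u_p$, and put $v_j=\varphi(u_j)$. These nodes divide $P$ into *segments*:

- $U_0$ consists of the nodes before $v_1$, and may be empty;
- $U_j$, for $1\le j<p$, starts at $v_j$ and ends just before $v_{j+1}$;
- $U_p$ starts at $v_p$ and ends at $t$.

We also define

$$B(L,P)=\{(s,u_1),(v_1,u_2),\dots,(v_{p-1},u_p),(v_p,t)\}. \tag{5}$$

Given $X$, let $h$ be the number of records in $L_X$. If $h\ge1$, then $v_h$ is the last node of $P$ reachable from $L_X$ in the residual graph.

**Lemma 2.**

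*(a) The graph $D+(B\cup B(L,P))$ has more than $\mu$ arc-disjoint $s-t$ paths.*

*If $X$ is admissible and $h\ge1$, then also:*

*(b) at most $r$ of the nodes $v_1,\dots,v_h$ are outside $X$;*

*(c) if $v_h$ and all later nodes of $P$ are outside $X$, no pair of $B(L,P)$ leaves $X$.*

**Proof.** Choose a residual path $Q_j$ from $u_j$ to $v_j$ for each $j$.

(a) Each pair in (5) that is not a loop has $k+1$ copies in the new graph, and $\mathcal P$ uses at most $k$ of them. Unused copies, together with the paths $Q_j$, form an augmenting walk from $s$ to $t$.

(b) The paths $Q_j$ are node-disjoint. Indeed, if $Q_i$ met $Q_j$ for $i<j$, then $u_i$ would reach $v_j$, which is later than $\varphi(u_i)$. For $j\le h$ we have $u_j\in X$. If $v_j\notin X$, then $Q_j$ contains a residual arc leaving $X$. The claim follows from (4).

(c) The first $h$ pairs in (5) have their heads in $X$. The remaining pairs have their tails outside $X$. □

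The next lemma removes the dependence on $n$. Put

$$N=(r+1)(3k)^{3r+2},\qquad M=\lfloor2r\log_2N\rfloor+1=O(r^2\log k).$$

**Lemma 3.** *For a pair $(L,P)$, one can compute in time $k^{O(r)}nm$, given its segments, a family $\mathcal S(L,P)$ of at most $M^2$ lists with the following property. Let $X$ be admissible, with $h\ge1$. Suppose that $w$ is equal to or later than $v_h$ on $P$, and that the subpath from $v_h$ to $w$ lies in $X$. Then $w\in L'_X$ for some $L'\in\mathcal S(L,P)$.*

**Proof.** We first construct the family. For each $\tau=1,\dots,p$, apply Lemma 1 to $U_0,\dots,U_{\tau-1}$, obtaining $E_\tau$. Define

$$F_\tau=\{j<\tau:\ 0\le j-i\le r\text{ for some }i\in E_\tau\}.$$

Then $|F_\tau|\le N$. Put $\chi(0)=0$, and successively choose colors $\chi(\tau)\in\{0,\dots,N\}$ such that

$$\chi(\tau)\ne\chi(j)\qquad\text{for all }j\in F_\tau. \tag{6}$$

For $2\le q\le M$ and $0\le a<q$, let $L^{q,a}$ be the concatenation, in the order of $P$, of the segments $U_j$ with $j\ge1$ and $\chi(j)\equiv a\pmod q$. These lists form $\mathcal S(L,P)$. The running time is dominated by at most $n$ applications of Lemma 1.

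Now let $X$ and $w$ be as in the statement, and let $w\in U_\tau$. Then $\tau\ge h$, so the part of $U_\tau$ up to $w$ lies in $X$. Call $j<\tau$ *bad* if $U_j\not\subseteq X$. Every bad index is smaller than $h$.

A *run* is a maximal subpath of $P$ that is outside $X$ and precedes $w$. Each run is followed by an arc of $P$ entering $X$, whose reverse is a residual arc leaving $X$. By (4), there are at most $r$ runs. A bad segment either contains the first node of a run or starts at a node $v_j\notin X$. By Lemma 2(b), there are therefore at most $2r$ bad indices.

We claim that every bad index $j$ belongs to $F_\tau$. Take a run that meets $U_j$, and let its first node $y$ lie in $U_i$, where $i\le j$. The arc of $P$ entering $y$ leaves $X$. It is an arc of $D$, since no pair of $B$ leaves $X$. By (M2), $y$ reaches $t$ inside $\overline X$, and Lemma 1 gives $i\in E_\tau$. The nodes $v_{i+1},\dots,v_j$ all belong to the run, so $j-i\le r$ by Lemma 2(b). This proves the claim.

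By (6), the product

$$\Pi=\prod_{j\text{ bad}}|\chi(\tau)-\chi(j)|$$

is a positive integer not exceeding $N^{2r}$. We finish with a standard modular hashing argument. For $M\ge7$, which holds here, the least common multiple of $1,\dots,M$ is at least $2^M$ [16]. Since $2^M>N^{2r}$, some $q$ with $2\le q\le M$ does not divide $\Pi$. This $q$ divides none of the factors of $\Pi$.

For $a\equiv\chi(\tau)\pmod q$, the list $L^{q,a}$ contains $U_\tau$ and no bad segment. Its prefix ending at $w$ thus lies in $X$. □

For a collection $\mathcal L$ of lists, with repetitions allowed, let $K=\bigcup_{L\in\mathcal L}L_X$. Denote by $\rho(\mathcal L,X)$ the number of arcs of $D$ that leave $X$ and have their tail in $K$.

**Lemma 4.** *Let $X$ be admissible, with $s\in K$ and $\mu<d(X)$. There are $L\in\mathcal L$ and $P\in\mathcal P$ for which at least one of the following holds:*

*(i) no pair of $B(L,P)$ leaves $X$;*

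*(ii) adding some list of $\mathcal S(L,P)$ to $\mathcal L$ increases $\rho(\mathcal L,X)$.*

**Proof.** Let $R$ be the set of nodes reachable from $K$ in the residual graph. Since the flow paths are reversed in that graph, $R$ meets each $P\in\mathcal P$ in a nonempty prefix. Let $x_P$ be the last node of this prefix. For each $P$, choose a list $L$ such that $x_P$ is reachable from $L_X$. For this pair, $h\ge1$ and $v_h=x_P$.

**Case 1.** $t\in R$. Then $x_P=t\notin X$ for every $P$, and Lemma 2(c) gives (i).

**Case 2.** $t\notin R$, and for some $P$ both $x_P$ and its successor are in $X$. Follow $P$ from $x_P$ to the first arc leaving $X$, and let $w$ be the tail of that arc. The arc belongs to $D$, because $X$ is admissible. The node $w$ is strictly later than $x_P$, so $w\notin R$ and hence $w\notin K$. Lemma 3 gives (ii).

**Case 3.** Neither previous case holds. No residual arc leaves $R$. Thus the arcs of $D+B$ leaving $R$ are exactly the $\mu$ arcs that follow the nodes $x_P$ on their paths. None has both ends in $X$. By (M1), it follows that $X\subseteq R$.

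Suppose that all the nodes $x_P$ are in $X$. Then these $\mu$ arcs leave $X$, belong to $D$, and separate $s$ from $t$. Since $\mu<d(X)$, this contradicts the minimality of $X$.

Hence $x_P\notin X$ for some $P$. All later nodes of $P$ are outside $R$, and therefore outside $X$. Lemma 2(c) gives (i). □

**Theorem 3.** *For every network with integer bounds and every feasible integer flow $f_0$ as in Section 2, there is an $r$-universal family $\mathcal B$ with*

$$|\mathcal B|\le(2kM)^{4r}=k^{O(r)}.$$

*Moreover, for each $B\in\mathcal B$, all minimum cuts of $G+B$ have the same capacity in $G$, and their excess in $G$ is at most $r$.*

**Proof.** We build a rooted tree of states $(B,\mathcal L)$. At the root, $B=\emptyset$ and $\mathcal L$ consists of the node sequences of $\lambda$ arc-disjoint simple $s-t$ paths in $D$.

At each state, choose a maximum path family $\mathcal P$ in $D+B$. Every pair $(L,P)\in\mathcal L\times\mathcal P$ that has a record produces the following children:

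1. the state $(B\cup B(L,P),\mathcal L)$, provided that its maximum number of paths is at most $k$;
2. for each $L'\in\mathcal S(L,P)$, the state obtained by adding $L'$ to $\mathcal L$, provided that $|\mathcal L|<k$.

Let $\mathcal B$ consist of all sets $B$ in the tree.

Both $\mu$ and $|\mathcal L|$ start at $\lambda$ and never exceed $k$. A step of the first kind increases $\mu$, by Lemma 2(a). A step of the second kind increases $|\mathcal L|$. The depth is therefore at most $2r$. Each state has at most $k^2(1+M^2)$ children, so the number of states is at most

$$2\big(k^2(1+M^2)\big)^{2r}\le(2kM)^{4r}.$$

Let $X$ be a minimal cut of excess at most $r$. Call a state *good* if no pair of $B$ leaves $X$ and $\rho(\mathcal L,X)\ge|\mathcal L|$. The root is good, because the first arcs leaving $X$ on its $\lambda$ paths are distinct and have their tails in $K$.

Take a deepest good state, and suppose that $\mu<d(X)$. We apply Lemma 4.

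- In case (i), $X$ still has $d(X)\le k$ leaving arcs after $B(L,P)$ is added. The corresponding child exists and is good.
- In case (ii), we have $|\mathcal L|\le\rho(\mathcal L,X)<d(X)\le k$. Again the corresponding child exists and is good.

Both cases contradict the choice of the state. Hence $\mu=d(X)=d_B(X)$, and $X$ is minimum in $G+B$.

Finally, $\mu\le k$ at every state. Thus no added arc leaves a minimum cut of $G+B$, and each such cut has excess $\mu-\lambda\le r$ in $G$. □

One consequence is that the effect of every small change of the capacities can be read from short labels attached to the changed arcs.

**Corollary 1.** *Let $l=0$ and $c\ge1$. Each arc can be given a label of $k^{O(r)}\log n$ bits with the following property. Suppose that some capacities are changed by integers of total absolute value at most $r$, and remain nonnegative. The new maximum flow value can be computed from the changes and the labels of the changed arcs alone, using $k^{O(r)}$ word operations.*

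**Proof.** Let $\delta$ be the vector of changes. The changed network has a minimum cut $X$ that is minimal in $D$. Comparing it with a minimum cut $X^*$ of $G$ gives

$$c[X,\overline X]-\lambda\le\delta(X^*,\overline{X^*})-\delta(X,\overline X)\le r.$$

Let $\mu_B$ be the maximum flow value of $G+B$. By both assertions of Theorem 3, the new value is

$$\min_{B\in\mathcal B}\ \min\{\mu_B+\delta(Y,\overline Y):Y\text{ is a minimum cut of }G+B\}. \tag{7}$$

Fix $B$ and its path family. An arc with an end on none of the paths leaves no minimum cut, and is marked as irrelevant for $B$. For a node on the paths, store one path containing it, its position on that path, and the last position on each path that it reaches in the residual graph. These $O(k)$ numbers per node determine residual reachability between any two such nodes. The label of an arc contains, for every $B$, the value $\mu_B$, the data of $s$ and $t$, and either the mark or the data of its ends.

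Let $C$ consist of $s$, $t$ and the ends of the relevant changed arcs. Then $|C|\le2r+2$. By (2), a set $C'\subseteq C$ is the intersection of $C$ with a minimum cut exactly when $s\in C'$, $t\notin C'$, and no node of $C'$ reaches a node of $C-C'$. Trying all subsets of $C$ evaluates (7). □

For fixed $\lambda$ and $r$, these labels form a data structure of linear size with constant query time.

The proof of Theorem 3 gives the following algorithm.

**Algorithm AIMCU**

- Construct $D$ and the root state.
- For each state $(B,\mathcal L)$ that is generated:
  - calculate a maximum path family $\mathcal P$ in $D+B$, discarding the state as soon as $k+1$ paths are found;
  - output $B$;
  - for each pair $(L,P)$ that has a record, calculate $B(L,P)$ and $\mathcal S(L,P)$, and generate the children described in Theorem 3.

**Theorem 4.** *Given $f_0$, AIMCU constructs the family of Theorem 3 deterministically in time $k^{O(r)}nm$.*

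**Proof.** Every set $B$ considered has $O(rn)$ pairs. Hence a path family is found in time $k^{O(1)}m$. The records of a pair $(L,P)$ are found by one search of the residual graph, continued from the successive nodes of $L$. Lemma 3 takes time $k^{O(r)}nm$ per pair. There are at most $k^2$ pairs per state and $k^{O(r)}$ states. □

**Corollary 2.** *Let $l=0$ and $c\ge1$, and let the arcs have nonnegative weights $\omega$. A cut of minimum weight among those of capacity at most $\lambda+r$ can be found deterministically in time $k^{O(r)}nm$ plus $k^{O(r)}$ minimum cut computations.*

**Proof.** Some optimal cut is minimal. For each $B\in\mathcal B$, find a minimum cut of $G+B$ after giving each original arc $a$ the capacity $(1+\omega(A))c(a)+\omega(a)$. This gives a cut of least weight among the minimum cuts of $G+B$. By Theorem 3, all the resulting cuts satisfy the capacity constraint, and the lightest is optimal. □

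With unit capacities, this solves Weighted $st$-Cut in deterministic time $2^{O(k\log k)}$ times a polynomial. The dependence on $k$ in [5] is $2^{O(k^4\log k)}$.

## 4. Example and Lower Bounds

Consider the network with $l=0$ and $c=1$ formed by the paths

$$P_1=(s,y,x,w,t),\qquad P_2=(s,a,b,t)$$

and the arcs $(a,x)$ and $(y,b)$. Here $\lambda=2$. The cut $X=\{s,a,x,w\}$ is minimal and has capacity $3$. We follow the branch of AIMCU that serves it for $r=1$, taking $\mathcal P=\{P_1,P_2\}$.

Initially, $K=\{s,a\}$ and $R=\{s,a,x,y,b\}$. The last node of $P_1$ in $R$ is $x$, and its successor is in $X$, so Case 2 of Lemma 4 applies. The list $P_2$ divides $P_1$ into the segments $(s,y)$, $(x,w)$ and $(t)$. One list of $\mathcal S(P_2,P_1)$ omits the first segment and keeps the second. After it is added, $w\in K$.

Now Case 3 applies, with $x_{P_2}=b\notin X$. For $L=P=P_2$, formula (5) adds the arcs $(s,a)$ and $(b,t)$. The paths $(s,a,x,w,t)$, $(s,a,b,t)$ and $(s,y,b,t)$ then carry three units of flow, so $X$ is minimum.

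The following examples show the limits of Theorem 3.

**Theorem 5.**

*(a) For $1\le r\le\lambda$, there is a network with $l=0$ in which every $r$-universal family has at least $\binom{\lambda}{r}$ members.*

*(b) If either (M1) or (M2) is omitted, no bound independent of $n$ exists, even for $\lambda=r=1$.*

**Proof.** If no pair of $B$ leaves either of two cuts, then none leaves their union or their intersection. Thus one set $B$ cannot serve two cuts of equal capacity whose union or intersection has smaller capacity.

(a) Take nodes $p_1,\dots,p_\lambda$ with $c(s,p_i)=1$ and $c(p_i,t)=2$. For each set $I$ of $r$ indices, the cut $\{s\}\cup\{p_i:i\in I\}$ is minimal and has excess $r$. The intersection of any two of these cuts has smaller capacity.

(b) Take unit arcs $(s,t)$ and $(s,p_i)$ for $i=1,\dots,n-2$. The cuts $V-\{t,p_i\}$ satisfy (M1) and have capacity $2$, while the union of any two has capacity $1$. With arcs $(p_i,t)$ in place of $(s,p_i)$, the cuts $\{s,p_i\}$ satisfy (M2), and the same argument applies to intersections. □

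For fixed $\varepsilon>0$ and $r\le\lambda^{1-\varepsilon}$, we have $\binom\lambda r\ge\lambda^{\varepsilon r}$. The worst-case size of a smallest universal family is therefore $k^{\Theta(r)}$ in this range.

We finally consider the more general statement in [5] (Theorem 3.2). A *star cut* is the set $Z$ of arcs leaving a cut $X$ of finite capacity that satisfies (M1). Its *core* in $G+B$ consists of the arcs of $Z$ whose heads reach $t$ in $(G+B)-Z$. A pair consisting of $B$ and a maximum path flow in $G+B$ is *compatible* with $Z$ if no pair of $B$ leaves $X$, the core is a minimum cut, and the flow meets $Z$ exactly in the core.

**Theorem 6.** *The number of pairs needed so that every star cut of size three is compatible with one of them is not bounded by a constant.*

**Proof.** Take nodes $a_j,b_j,y_j$ for $1\le j\le q$, and write $a_{q+1}=b_{q+1}=t$. The arcs $(a_j,a_{j+1})$ and $(b_j,y_j)$ have capacity one. The arcs $(s,a_1)$, $(a_j,b_j)$ and $(y_j,b_{j+1})$ have infinite capacity. For $i<j$, the set

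$$X_{ij}=\big(\{s\}\cup\{a_e,b_e,y_e:e\le j\}\big)-\{y_i,y_j\}$$

defines the star cut

$$Z_{ij}=\{(b_i,y_i),(b_j,y_j),(a_j,a_{j+1})\}.$$

Its core always contains the last two arcs.

Suppose that one pair is compatible with $Z_{ij}$, $Z_{ip}$ and $Z_{jp}$, where $i<j<p$. No added arc leaves $X_{ip}\cup X_{jp}$, and this cut has capacity two. Hence all three cores have size two. The flow must then use $(b_j,y_j)$ because of $Z_{ij}$, and avoid it because of $Z_{jp}$, a contradiction.

Assigning a compatible pair to each $\{i,j\}$ thus colors the edges of the complete graph on $q$ nodes without a monochromatic triangle. By Ramsey's theorem, the number of colors tends to infinity with $q$. □

## 5. Conclusions

All minimal cuts of excess at most $r$ in a directed network with integer bounds can be made minimum by a family of $(\lambda+r)^{O(r)}$ modifications. The family is computed deterministically, and the bound on its size does not involve the number of nodes or arcs. Both connectivity conditions are necessary. In particular, the theorem does not replace the star-cut version of [5] in applications that need that version.

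The bound is not shown to be optimal when $r$ is comparable to $k$. In that range, Theorems 3 and 5 leave a gap between $2^{\Omega(k)}$ and $2^{O(k\log k)}$, which we have not closed. It also remains open whether a family of size $k^{O(r)}$ can be constructed in time $k^{O(r)}m$.
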